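# Exact accuracy and rate limits for the non-intrusive combination of two subspace models with inexact learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-intrusive model combination fits a dynamical system in the sum of two hypothesis spaces by calling an existing learner for each space. Wu, Chamoin and Li showed that alternating two exact learners converges linearly for closed subspaces at a positive angle. We determine how far this result can be improved, and how much of it survives when the learners are inexact.

Suppose that the angle is at least $\theta$ and that the learners return residuals within factors $\sec\alpha$ and $\sec\beta$ of the smallest ones, where $\alpha+\beta<\theta<\pi/2$ are known. Consider dimension-independent guarantees that, after $2n$ calls on a unit target, the error is at most $K$ times the best possible error plus $C\rho^n$. We find numbers $K_*$ and $\rho_*$ such that this is attainable whenever $K>K_*$ and $\rho>\rho_*$, and is impossible for adaptive randomized methods if $K<K_*$ or $\rho<\rho_*$. The constant $K_*$ is elementary, and $\rho_*$ is a conformal invariant of an explicit planar set. The upper bound allows adversarial errors, while the lower bounds need only exact least-squares solvers with mismatched losses. For $\theta\le\pi/4$ and targets in the sum space, the optimal number of calls for relative error $\varepsilon\le1/2$ is $\Theta\big(\log(1/\varepsilon)/(\theta-\alpha-\beta)\big)$.

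## 1. Introduction

A hybrid model of a dynamical system is often a sum of two parts, such as a linear diffusion model and a Koopman model of a reaction term. Each part comes with its own training code. Wu, Chamoin and Li [1] proposed to leave both codes untouched and to fit each part repeatedly to the residual of the other. For closed subspaces at angle $\theta$, they proved convergence to the best combined model with factor $\cos^2\theta$ per sweep. They also adapted the acceleration scheme of [2].

Their analysis treats each learner as an exact orthogonal projection. In practice a learner may stop early, subsample its data or minimize a slightly different loss, and [1] attributes the fluctuations in its cardiac experiment to an approximate projection. Two questions follow. How accurate can any non-intrusive combination of inexact learners be? How quickly can that accuracy be reached?

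For exact projections, the attainable speed is well understood. Over-relaxation and Chebyshev acceleration give the factor $(1-\sin\theta)/(1+\sin\theta)$ per sweep [3, 4, 5]. Han et al. [6] recently found the exact minimax fixed-point residual of deterministic methods with two projection oracles.

For inexact projections, the results we know analyze the alternating iteration itself [7, 8]. The closest is that of Budzinskiy [8], whose notion of quasi-optimality we use. For two intersecting sets he proves local linear convergence under a condition that, in our notation, reads $\alpha+\beta<\theta$. That theorem does not address other methods, or targets outside the sum of the two spaces.

In this work we answer both questions for two subspaces and all tolerances in this range. We show that the iteration of [1] has the best possible limiting accuracy. Its speed is not optimal, and we identify the optimal rate among all non-intrusive methods. One method approaches both limits, so there is no asymptotic trade-off between them. For small angles and targets in the sum space, an explicit over-relaxation saves a factor of order $1/\theta$ in the number of calls, however close $\alpha+\beta$ is to $\theta$. No method saves more than this order.

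Several of our tools are established. Conformal maps give the optimal polynomial acceleration of a fixed linear iteration [9]. Potential theory has recently been used for lower bounds with relative gradient errors [10] and with one-sided matrix-vector products [11]. Our treatment of randomized methods follows the rotation arguments of [12, 13], and our frequency-domain estimate follows the method of integral quadratic constraints [14, 15].

The new difficulty is that there are two separately bounded errors, each of which may change from call to call. In robust control, two fixed linear errors can be handled by a multiplier that depends on frequency [16]. Time-varying errors require a constant multiplier, which is in general a stronger demand [17]. We close this gap by dividing the accelerating filter between the two learners so that the division absorbs the frequency dependence. As a result, adversarial errors cost no more in rate than fixed linear ones.

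Section 2 formulates the problem. Section 3 presents the methods and the theorems, and Section 4 discusses their size and scope. Section 5 concludes. The proofs of the theorems are in Appendix A.

## 2. Problem formulation

### 2.1. Learning dynamics with inexact learners

As in [1], the evolution function $F$ is an element of a real Hilbert space, for example $L^2$ of the distribution of states. The hypothesis spaces $\mathcal G$ and $\mathcal H$ are closed subspaces, with orthogonal projections $P_{\mathcal G}$ and $P_{\mathcal H}$.

A learner $L_{\mathcal G}$ has *tolerance* $\alpha\in[0,\pi/2)$ if, on every query $r$, it returns some $u\in\mathcal G$ with
$$\|r-u\|\le\sec\alpha\,\operatorname{dist}(r,\mathcal G).\tag{1}$$
The answer may depend on the whole history and may be chosen adversarially. By Pythagoras' theorem, (1) is equivalent to each of
$$\|u-P_{\mathcal G}r\|\le\tan\alpha\,\operatorname{dist}(r,\mathcal G),\qquad \|P_{\mathcal G}(r-u)\|\le\sin\alpha\,\|r-u\|.\tag{2}$$
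The learner $L_{\mathcal H}$ has tolerance $\beta$ in the same sense. Calling a learner again on its own residual need not help, because (2) allows it to answer $0$.

### 2.2. An example: mismatched losses

Suppose that a code minimizes $\langle W(r-u),r-u\rangle$ over $u\in\mathcal G$ exactly, where $W$ is self-adjoint and $\|W-I\|\le\sin\alpha$. This happens, for instance, when it weights the snapshots differently from the reference norm. For $g\in\mathcal G$ we have
$$\langle r-u,g\rangle=\langle(I-W)(r-u),g\rangle,$$
so the code has tolerance $\alpha$.

Conversely, let $Q$ be a linear projection onto $\mathcal G$ with tolerance $\alpha$. It is the exact solver for the loss
$$\cos^2\alpha\,\big(\|Qr\|^2+\|r-Qr\|^2\big).$$
By (2), $|\langle Qr,r-Qr\rangle|\le\sin\alpha\,\|Qr\|\|r-Qr\|$. Hence this loss lies between $(1-\sin\alpha)\|r\|^2$ and $(1+\sin\alpha)\|r\|^2$. All learners in our lower bounds are of this kind.

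### 2.3. General formulation of non-intrusive combination

**Assumption 1.** The numbers $\theta\in(0,\pi/2)$ and $\alpha,\beta\ge0$ are given, and the following hold.

1. For all $g\in\mathcal G$ and $h\in\mathcal H$, we have $|\langle g,h\rangle|\le\cos\theta\,\|g\|\|h\|$.
2. The learners have tolerances $\alpha$ and $\beta$.
3. The margin $\Delta=\theta-\alpha-\beta$ is positive.

We write $c=\cos\theta$ and $s=\sin\theta$. The sum $\mathcal G\oplus\mathcal H$ is direct and closed. The error of exact joint training is
$$\epsilon_F=\operatorname{dist}(F,\mathcal G\oplus\mathcal H).$$
An *instance* consists of a Hilbert space, a target $F$, and two subspaces with learners satisfying Assumption 1.

A *non-intrusive method* knows the Hilbert space, $F$, $\theta$, $\alpha$ and $\beta$. It sends arbitrary queries to either learner, chosen measurably from earlier answers and its own randomness. It returns a linear combination $\widehat F$ of the answers. This is the only way to ensure that $\widehat F\in\mathcal G\oplus\mathcal H$, since the same answers would be valid if each space were spanned by the answers of its learner.

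We seek the best guarantees of the form
$$\mathbb E\|F-\widehat F\|\le K\epsilon_F+C\rho^n\|F\|\qquad\text{after }2n\text{ calls},\tag{3}$$
where $K$, $C$ and $\rho\in(0,1)$ do not depend on $n$ or on the instance.

## 3. Methodology

### 3.1. Non-optimality of plain alternation

A *plain sweep* is one step of the iteration in [1], performed with the available learners:
$$F_{\mathcal G}\leftarrow L_{\mathcal G}(F-F_{\mathcal H}),\qquad F_{\mathcal H}\leftarrow L_{\mathcal H}(F-F_{\mathcal G}).\tag{4}$$

Its behavior can be seen on small instances, which we call *blocks*. Choose $\phi\in[\theta,\pi/2]$ and $\mu,\nu\in\mathbb C$ with
$$|\mu-\cos\phi|\le\tan\alpha\sin\phi,\qquad|\nu-\cos\phi|\le\tan\beta\sin\phi.\tag{5}$$
Take unit vectors $g,h\in\mathbb C^2$ with $\langle g,h\rangle=\cos\phi$. Regard $\mathbb C^2$ as $\mathbb R^4$, and let the two spaces be $\mathbb Cg$ and $\mathbb Ch$. Define complex-linear projections by
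$$Q_{\mathcal G}g=g,\qquad Q_{\mathcal G}h=\mu g,\qquad Q_{\mathcal H}h=h,\qquad Q_{\mathcal H}g=\nu h.$$
For $r=xg+yh$, we have $\|Q_{\mathcal G}r-P_{\mathcal G}r\|=|y||\mu-\cos\phi|$ and $\operatorname{dist}(r,\mathbb Cg)=|y|\sin\phi$. Thus $Q_{\mathcal G}$ has tolerance $\alpha$, and likewise $Q_{\mathcal H}$ has tolerance $\beta$.

With $\lambda=\mu\nu$, the target $f=g-\nu h$ satisfies
$$Q_{\mathcal H}f=0,\qquad Q_{\mathcal G}f=(1-\lambda)g,\qquad(I-Q_{\mathcal H})g=f.\tag{6}$$
Starting from zero, each plain sweep therefore multiplies the residual by $\lambda$. The largest possible value of $|\lambda|$ is
$$\lambda_0=\frac{\cos(\theta-\alpha)\cos(\theta-\beta)}{\cos\alpha\cos\beta}=1-\frac{\sin\theta\sin\Delta}{\cos\alpha\cos\beta}<1.\tag{7}$$
This is the product that appears in the convergence condition of [8]. For $\theta\le\pi/4$, plain alternation can thus need order $1/(\theta\Delta)$ sweeps per digit of accuracy. We will see that order $1/\Delta$ is optimal.

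### 3.2. The filtered combination algorithm

We accelerate (4) by passing the answers of each learner through a linear filter. The two filters are power series $A(z)=\sum_jA_jz^j$ and $B(z)=\sum_jB_jz^j$ with real coefficients.

> **Algorithm 1: Filtered combination**
>
> **Require:** filters $A,B$, a number $m\ge1$ of final sweeps, and a budget of $n$ sweeps.
>
> 1. If $n\le m$, return $0$. Otherwise set $N=n-m$ and $h_0=0$.
> 2. For $j=0,\dots,N-1$, compute
> $$u_j=L_{\mathcal G}(F-h_j),\qquad g_j=\sum_{i=0}^jA_{j-i}u_i,$$
> $$v_j=L_{\mathcal H}(F-g_j),\qquad h_{j+1}=\sum_{i=0}^jB_{j-i}v_i.$$
> 3. Perform $m$ plain sweeps from $(F_{\mathcal G},F_{\mathcal H})=(g_{N-1},v_{N-1})$.
> 4. Return $\widehat F=F_{\mathcal G}+F_{\mathcal H}$.

The algorithm forms only linear combinations with coefficients fixed in advance. It never evaluates the reference norm.

### 3.3. Convergence analysis

The two limits are the following quantities.

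**Definition 1 (Optimal constant and rate).** Set
$$K_*=\frac{\sin\theta}{\sqrt{(\cos(\alpha+\beta)-\cos\theta)(\cos(\alpha-\beta)+\cos\theta)}}.\tag{8}$$
Let
$$\Lambda=\{\mu\nu:\ (5)\text{ holds for some }\phi\in[\theta,\pi/2]\},$$
and let $\Omega$ be the component of $(\mathbb C\cup\{\infty\})\setminus\Lambda$ that contains $\infty$. Let $\psi$ be the conformal map from the unit disc onto $\Omega$ with $\psi(0)=\infty$ and $\psi^{-1}(1)>0$. Set
$$\rho_*=\psi^{-1}(1).\tag{9}$$

The set $\Lambda$ is compact, connected and symmetric about the real axis. It contains $[0,c^2]$ and lies in the disc $|\lambda|\le\lambda_0$. Hence $\Omega$ is simply connected and contains $1$, and $\psi$ exists and is unique. By uniqueness, $\psi(\bar z)=\overline{\psi(z)}$. The number $\log(1/\rho_*)$ is the value at $1$ of the Green function of $\Omega$ with pole at infinity.

**Theorem 1 (Lower bounds).** *Fix $\theta,\alpha,\beta$ as in Assumption 1, an integer $n\ge1$, and $\delta\in(0,1)$. For every randomized non-intrusive method with $2n$ calls, the following hold.*

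1. *There is an instance with $\|F\|=1$ and $\epsilon_F=0$ on which*
$$\mathbb E\|F-\widehat F\|\ge(1-\delta)\cos(\min\{\alpha,\beta\})\,\rho_*^{\,n}.$$
2. *There is an instance with $\|F\|=1$ and $\epsilon_F=1/K_*$ on which*
$$\mathbb E\|F-\widehat F\|\ge1-\delta.$$

*The same holds for methods with $2n$ rounds, each consisting of a bounded number of simultaneous calls. The learners are fixed linear projections. The dimension is finite and depends on $\delta$ and the number of calls.*

Letting $n\to\infty$ shows that (3) is impossible if $\rho<\rho_*$ or $K<K_*$. The proof is in Appendix A.1. The next theorem shows that both bounds are sharp at the same time.

**Theorem 2 (Convergence).** *Under Assumption 1, let $K>K_*$ and $\rho_*<\rho<1$. There are filters $A,B$, an integer $m$ and a constant $C$, depending only on $\theta,\alpha,\beta,K,\rho$, such that Algorithm 1 satisfies*
$$\|F-\widehat F\|\le K\epsilon_F+C\rho^n\|F\|$$
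*for every $n\ge1$, every instance and every sequence of admissible answers.*

The proof is in Appendix A.2. The product $AB$ is prescribed by the conformal map, and its factorization is chosen to withstand changing errors. The proof also shows that plain sweeps alone give $\limsup\|F-\widehat F\|\le K_*\epsilon_F$. The iteration of [1] is therefore optimal in worst-case limiting accuracy.

For exact learners, $\Lambda=[0,c^2]$ and we recover the known values $K_*=1$ and $\rho_*=(1-s)/(1+s)$.

### 3.4. An explicit acceleration scheme

A simpler method has the optimal order of complexity. Put
$$p=\sqrt{\cos^2\alpha+\cos^2\beta},\qquad\omega=\frac{2p}{p+\sin\theta}.$$
Here $1<p\le\sqrt2$, because $p^2=1+\cos(\alpha-\beta)\cos(\alpha+\beta)$. The method is successive over-relaxation [3] with this particular parameter.

> **Algorithm 2: Over-relaxed combination**
>
> 1. Set $F_{\mathcal G}=F_{\mathcal H}=0$.
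> 2. Repeat $n$ times:
> $$F_{\mathcal G}\leftarrow(1-\omega)F_{\mathcal G}+\omega L_{\mathcal G}(F-F_{\mathcal H}),$$
> $$F_{\mathcal H}\leftarrow(1-\omega)F_{\mathcal H}+\omega L_{\mathcal H}(F-F_{\mathcal G}).$$
> 3. Return $\widehat F=F_{\mathcal G}+F_{\mathcal H}$.

Let $E_n$ be the minimax expected error of methods with $2n$ calls, over instances with $\|F\|=1$ and $\epsilon_F=0$. Theorems 1 and 2 give $\lim_nE_n^{1/n}=\rho_*$.

**Theorem 3 (Explicit rates).** *Under Assumption 1, the following hold.*

1. *If $\epsilon_F=0$, then Algorithm 2 satisfies*
$$\|F-\widehat F\|\le\sqrt{\frac{p+1}{p-1}}\;\rho_1^{\,n}\|F\|,\qquad\rho_1=\frac{p-\sin\theta}{p+\sin\theta}\cdot\frac{p+\sin(\alpha+\beta)}{p-\sin(\alpha+\beta)}<1.$$
2. *If $\theta\le\pi/4$, then $\frac43\Delta\le\log(1/\rho_*)\le\frac92\Delta$, and for all $n\ge1$,*
$$0.9\,e^{-9n\Delta/2}\le E_n\le4\,e^{-4n\Delta/3}.$$

For $\theta\le\pi/4$, $\epsilon_F=0$ and relative error $\varepsilon\le1/2$, the optimal number of calls is thus $\Theta(\Delta^{-1}\log(1/\varepsilon))$, with absolute constants. The proof is in Appendix A.3.

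## 4. Discussion

**Size of the effect.** The diffusion test in [1], at hyper-parameter value $4$, has $\sin^2\theta=5/201$. Take this angle and let both learners be within $0.1\%$ of their best residuals, so that $\sec\alpha=\sec\beta=1.001$. Then $K_*\approx1.21$, so combination can enlarge an excess error of $0.1\%$ to $21\%$. Plain alternation can contract as slowly as $\lambda_0\approx0.989$, whereas $\rho_1\approx0.907$. Estimate (A.8) below gives $\rho_*>0.84$. These are worst-case values at that angle, and are not predictions for the particular diffusion problem.

**Overlapping spaces.** The paper [1] allows $\mathcal M=\mathcal G\cap\mathcal H\ne\{0\}$ and measures the angle after removing $\mathcal M$. Theorem 2 extends to this setting. Projecting a run of Algorithm 1 onto $\mathcal M^\perp$ gives an admissible run for the reduced spaces. The final error is at most $\sec\beta\operatorname{dist}(F-F_{\mathcal G},\mathcal H)$. This quantity is unchanged by the projection, and it is the quantity estimated in the proof of Lemma 6.

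**Limitations.** The theorems concern linear hypothesis spaces and the one-step error in a Hilbert norm. The lower bounds need a dimension that grows with the number of calls, so they do not exclude finite termination in low dimension. We do not decide whether (3) is attainable at $K=K_*$ or $\rho=\rho_*$. Algorithm 1 uses all past answers, and its filters and constant $C$ are not given in closed form.

## 5. Conclusion

For two subspaces with quasi-optimal learners and $\alpha+\beta<\theta$, we determined the best worst-case accuracy constant and the best linear rate of non-intrusive combination. The iteration of Wu, Chamoin and Li attains the accuracy limit, and filtering its steps approaches the rate limit as well. It would be interesting to reach these limits without knowing the angle and the tolerances, and to find their analogues for three or more models.

## References

[1] S. Wu, L. Chamoin, Q. Li, Non-intrusive model combination for learning dynamical systems, Physica D (2024), arXiv:2311.02967.

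[2] H. H. Bauschke, F. Deutsch, H. Hundal, S.-H. Park, Accelerating the convergence of the method of alternating projections, Trans. Amer. Math. Soc. 355 (2003).

[3] D. Young, Iterative methods for solving partial difference equations of elliptic type, Trans. Amer. Math. Soc. 76 (1954).

[4] M. Fält, P. Giselsson, Optimal convergence rates for generalized alternating projections, IEEE Conference on Decision and Control (2017).

[5] D. Zheng, S. Chen, Polynomial acceleration of alternating projections: Chebyshev acceleration, convergence rates, and retractions, arXiv:2610.06150.

[6] Y. Han, F. Guan, K. Lv, Y. Bai, J. Yuan, An exchange law and the cost of unknown angles for Douglas–Rachford projection oracles, arXiv:2612.48343.

[7] A. S. Lewis, D. R. Luke, J. Malick, Local linear convergence for alternating and averaged nonconvex projections, Found. Comput. Math. 9 (2009).

[8] S. Budzinskiy, Quasioptimal alternating projections and their use in low-rank approximation of matrices and tensors, arXiv:2308.16097.

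[9] M. Eiermann, W. Niethammer, R. S. Varga, A study of semiiterative methods for nonsymmetric systems of linear equations, Numer. Math. 47 (1985).

[10] A. Vasin, A. Gasnikov, Applying potential theory to lower bounds for gradient methods with a relative error oracle, arXiv:2611.38643.

[11] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, J. Urschel, A new angle on matrix-vector complexity, arXiv:2611.31955.

[12] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan, Query lower bounds for log-concave sampling, FOCS (2023).

[13] M. Dereziński, E. N. Epperly, R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.

[14] A. Megretski, A. Rantzer, System analysis via integral quadratic constraints, IEEE Trans. Automat. Control 42 (1997).

[15] L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim. 26 (2016).

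[16] J. Doyle, Analysis of feedback systems with structured uncertainties, IEE Proc. D 129 (1982).

[17] J. S. Shamma, Robust stability with time-varying structured uncertainty, IEEE Trans. Automat. Control 39 (1994).

[18] M. Sion, On general minimax theorems, Pacific J. Math. 8 (1958).

## Appendix A. Proofs

Expanding the product in (8) gives an identity that we use twice:
$$s^2K_*^{-2}=s^2-\sin^2\alpha-\sin^2\beta-2c\sin\alpha\sin\beta.\tag{A.1}$$

### A.1. Proof of Theorem 1

We first show that arbitrary queries are of little more use than queries generated from the target.

**Lemma 1.** *Consider an instance in $\mathbb R^d$ with unit target $f$, whose learners are linear projections $Q_{\mathcal G},Q_{\mathcal H}$. Let $S_N$ be the span of the vectors $Q_1\cdots Q_jf$ with $1\le j\le N$ and $Q_i\in\{Q_{\mathcal G},Q_{\mathcal H}\}$. Suppose that a randomized method makes at most $M$ calls in $N$ rounds, and let $D>dM$ be an integer. Then there is an instance in $\mathbb R^{dD}$, with linear projections as learners, $\|F\|=1$ and $\epsilon_F=\epsilon_f$, on which*
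$$\mathbb E\|F-\widehat F\|\ge(1-dM/D)\operatorname{dist}(f,S_N).$$

*Proof.* Give $\mathbb R^{d\times D}$ the Frobenius norm. Take as hypothesis spaces the matrices whose columns lie in the respective original spaces, and let the learners act by left multiplication. Take the target $fe_1^T$. Summing over columns shows that Assumption 1 holds, and the distance from the target to the sum space is $\epsilon_f$.

Fix a unit vector $F\in\mathbb R^{dD}$. Transport this instance by a uniformly random linear isometry $U:\mathbb R^{d\times D}\to\mathbb R^{dD}$ with $U(fe_1^T)=F$. By Fubini's theorem, it suffices to bound the mean error over $U$ of each deterministic method.

We generate $U$ during the run. We keep a subspace $T$ on which $U$ is already defined, starting with the span of $fe_1^T$. Conditionally on the past, $U$ is uniform among the isometries extending this partial map. Let $Z_1,\dots,Z_M$ be independent standard Gaussian $d\times D$ matrices. Each round has two stages.

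First, we find the preimages of its queries. If the $i$th query $r$ is not in $UT$, the preimage of its normalized component orthogonal to $UT$ is uniform on the unit sphere of $T^\perp$. We realize this preimage as $P_{T^\perp}Z_i/\|P_{T^\perp}Z_i\|$ and add it to $T$.

Second, for each query $r$ of the round, the matrix $Y=QU^{-1}r$ is now known, where $Q$ is the learner called. We sample $UY$ from its conditional law, add $Y$ to $T$, and answer $UY$. After the last round we complete $U$ uniformly. Every draw follows the correct conditional law, so $U$ has the required distribution.

Let $V\subset\mathbb R^D$ be the span of all rows of $Z_1,\dots,Z_M$. Let $\mathcal V$ be the space of matrices with rows in $V$. It is invariant under left multiplication. Put $S_0=\{0\}$. Since $P_{T^\perp}Z_i\in T+\mathcal V$, induction shows that after $j$ rounds
$$T\subset(\mathbb Rf+S_j)e_1^T+\mathcal V,$$
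and that the preimages of all answers so far lie in $S_je_1^T+\mathcal V$.

Consequently, $U^{-1}\widehat F=ye_1^T+Z$ for some $y\in S_N$ and $Z\in\mathcal V$. Put $w=P_{V^\perp}e_1$. Then
$$(fe_1^T-U^{-1}\widehat F)\,w=\|w\|^2(f-y),$$
and so
$$\|F-\widehat F\|\ge\|w\|\,\|f-y\|\ge\|w\|^2\operatorname{dist}(f,S_N).$$
Finally, $V$ is a uniformly random subspace of dimension $dM$, which gives $\mathbb E\|w\|^2=1-dM/D$. ∎

The next lemma is the dual form of Bernstein's classical growth estimate.

**Lemma 2.** *For every $n$ there are finitely many points $\lambda_i\in\Lambda$ and positive weights $w_i$ with sum $1$ such that*
$$\sum_iw_i|q(\lambda_i)|^2\ge\rho_*^{2n}$$
*for all real polynomials $q$ of degree at most $n$ with $q(1)=1$.*

*Proof.* The function $z^nq(\psi(z))$ is holomorphic in the unit disc. As $|z|\to1$, the point $\psi(z)$ approaches $\partial\Omega\subset\Lambda$. The maximum principle at $z=\rho_*$ gives $\max_\Lambda|q|\ge\rho_*^n$.

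The integral $\int|q|^2\,d\sigma$ is convex and continuous in $q$. It is also linear and continuous in $\sigma$ on the weak-* compact convex set of probability measures on $\Lambda$. By the minimax theorem [18], one measure $\sigma$ makes the integral at least $\rho_*^{2n}$ for all admissible $q$. These integrals depend on finitely many moments of $\sigma$. By Carathéodory's theorem, $\sigma$ can be taken to have finite support. ∎

**Proof of Theorem 1.** (1) By symmetry, assume that $\beta\le\alpha$. For each point $\lambda_i$ of Lemma 2, take a block from Section 3.1 with $\mu_i\nu_i=\lambda_i$. Choose $t_i>0$ so that $f_i=t_i(g_i-\nu_ih_i)$ has squared norm $w_i$. The orthogonal sum of these blocks is an instance with unit target $f=(f_i)_i$ and $\epsilon_f=0$.

Products of the two projections reduce to alternating products. By (6), the $i$th component of any $y\in S_{2n}$ is
$$t_i(1-\lambda_i)\big(q_1(\lambda_i)g_i+q_2(\lambda_i)\nu_ih_i\big),$$
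where $q_1,q_2$ are real polynomials of degree less than $n$ that do not depend on $i$. The $i$th component of $(I-Q_{\mathcal H})(f-y)$ is therefore $q(\lambda_i)f_i$, with
$$q(\lambda)=1-(1-\lambda)q_1(\lambda).$$
Since $\|I-Q_{\mathcal H}\|\le\sec\beta$ by (1), Lemma 2 gives $\operatorname{dist}(f,S_{2n})\ge\cos\beta\,\rho_*^n$. Now apply Lemma 1 with $D\ge dM/\delta$.

(2) Take unit vectors $g,h,f\in\mathbb R^3$ with
$$\langle g,h\rangle=-c,\qquad\langle f,g\rangle=\sin\alpha,\qquad\langle f,h\rangle=\sin\beta.$$
They exist because, by (A.1), the prescribed Gram matrix has positive leading minors $1$, $s^2$ and $s^2K_*^{-2}$. Let $\mathcal G=\mathbb Rg$ and $\mathcal H=\mathbb Rh$. The ratio of the last two minors gives $\epsilon_f=1/K_*$.

Define
$$Q_{\mathcal G}r=P_{\mathcal G}r-\frac{\langle r,f-P_{\mathcal G}f\rangle}{\cos^2\alpha}\,P_{\mathcal G}f.$$
The vector $f-P_{\mathcal G}f$ is orthogonal to $\mathcal G$ and has norm $\cos\alpha$. Hence $Q_{\mathcal G}$ is a projection onto $\mathcal G$ that satisfies the first inequality in (2), and $Q_{\mathcal G}f=0$. Define $Q_{\mathcal H}$ in the same way. Then $S_{2n}=\{0\}$, and Lemma 1 completes the proof. ∎

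### A.2. Proof of Theorem 2

We complexify all spaces, with the inner product linear in its first argument. The bounds $\|P_{\mathcal G}h\|\le c\|h\|$ and $\|P_{\mathcal H}g\|\le c\|g\|$ remain valid. For $g\in\mathcal G$ and $h\in\mathcal H$, define
$$\Phi_{\mathcal G}(g,h)=\|g-P_{\mathcal G}h\|^2-\tan^2\alpha\,\|h-P_{\mathcal G}h\|^2,$$
$$\Phi_{\mathcal H}(h,g)=\|h-P_{\mathcal H}g\|^2-\tan^2\beta\,\|g-P_{\mathcal H}g\|^2.$$
By (2), each form is nonpositive exactly when its first argument is an admissible answer to its second. No constant in this subsection depends on the instance.

**Lemma 3.** *Let $\Gamma\subset\mathbb C\setminus\Lambda$ be compact and symmetric about the real axis. There are $\kappa>0$ and a continuous function $\tau:\Gamma\to(0,\infty)$, with $\tau(\bar\lambda)=\tau(\lambda)$, such that*
$$\Phi_{\mathcal G}(g,h)+\tau(\lambda)\Phi_{\mathcal H}(\lambda h,g)\ge\kappa(\|g\|^2+\|h\|^2)\tag{A.2}$$
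*for all $\lambda\in\Gamma$, $g\in\mathcal G$ and $h\in\mathcal H$.*

*Proof.* By homogeneity, assume that $\|g\|^2+\|h\|^2=1$. Put
$$a=\|g\|^2,\quad b=\|h\|^2,\quad a'=\|P_{\mathcal H}g\|^2,\quad b'=\|P_{\mathcal G}h\|^2,\quad w=\langle g,h\rangle.$$
This tuple belongs to the set $\mathcal S\subset\mathbb R^4\times\mathbb C$ defined by
$$a+b=1,\quad0\le a'\le c^2a,\quad0\le b'\le c^2b,\quad|w|^2\le ab',\quad|w|^2\le a'b.$$
The set $\mathcal S$ is compact and does not depend on the instance. It is convex because the geometric mean is concave. The two forms in (A.2) are linear functions of the tuple:
$$\ell_1=a-2\operatorname{Re}w+b'-\tan^2\alpha\,(b-b'),$$
$$\ell_2=|\lambda|^2b-2\operatorname{Re}(\bar\lambda w)+a'-\tan^2\beta\,(a-a').$$

We claim that if $\ell_1\le0$ and $\ell_2\le0$ at a point of $\mathcal S$, then $\lambda\in\Lambda$. The case $b=0$ is impossible, since then $\ell_1=1$. If $a=0$, then $\ell_2=|\lambda|^2$, so $\lambda=0\in\Lambda$.

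Otherwise, write $w=\sqrt{ab}\,e^{it}\cos\phi$ with $\phi\in[\theta,\pi/2]$. The constraints give $b'\ge b\cos^2\phi$ and $a'\ge a\cos^2\phi$. With $\mu=\sqrt{a/b}\,e^{it}$ and $\nu=\lambda/\mu$, we obtain
$$0\ge\ell_1/b\ge|\mu-\cos\phi|^2-\tan^2\alpha\sin^2\phi,$$
$$0\ge\ell_2/a\ge|\nu-\cos\phi|^2-\tan^2\beta\sin^2\phi.$$
Thus (5) holds and $\lambda=\mu\nu\in\Lambda$, as claimed.

For $\lambda\in\Gamma$, the compact convex set $(\ell_1,\ell_2)(\mathcal S)$ therefore misses $(-\infty,0]^2$. Strict separation gives a combination of $\ell_1$ and $\ell_2$, with nonnegative coefficients, that is positive on $\mathcal S$. By compactness, both coefficients can be made positive. Hence
$$I(\lambda)=\{\tau>0:\ \ell_1+\tau\ell_2>0\text{ on }\mathcal S\}$$
is a nonempty interval.

Each element of $I(\lambda)$ also belongs to $I(\lambda')$ for all $\lambda'$ near $\lambda$. A partition of unity thus gives a continuous selection $\tau(\lambda)\in I(\lambda)$. Conjugating $w$ shows that $I(\bar\lambda)=I(\lambda)$, so averaging makes the selection symmetric. Compactness of $\Gamma\times\mathcal S$ gives $\kappa$. ∎

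We now move the dependence of $\tau$ on $\lambda$ into the filters.

**Lemma 4.** *Let $\rho_*<\rho<1$ and $R=1/\rho$. There are constants $\tau_0,\kappa_0>0$ and functions $A,B$, holomorphic in $|z|<1/\rho_*$ and with real Taylor coefficients, such that*
$$A(1)=B(1)=1,\qquad zA(z)B(z)=\frac1{\psi(\rho_*z)},\tag{A.3}$$
*and such that for all $|z|=R$, $u\in\mathcal G$ and $v\in\mathcal H$,*
$$\Phi_{\mathcal G}(u,zB(z)v)+\tau_0\Phi_{\mathcal H}(v,A(z)u)\ge\kappa_0(\|u\|^2+\|v\|^2).\tag{A.4}$$

*Proof.* Write $\lambda(z)=\psi(\rho_*z)$. The map $\psi$ has a simple pole at $0$ and omits the value $0\in\Lambda$. Hence $1/(z\lambda(z))$ is holomorphic and has no zeros in $|z|<1/\rho_*$. It has real coefficients and equals $1$ at $z=1$.

Apply Lemma 3 to $\Gamma=\{\lambda(z):|z|=R\}$. The function $t\mapsto\log\tau(\lambda(Re^{it}))$ is continuous, periodic and even, so it is a uniform limit of cosine polynomials. Each cosine polynomial equals $2\operatorname{Re}\chi(Re^{it})$ for a real polynomial $\chi$.

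On $\Gamma$, the quantity $|\Phi_{\mathcal H}(\lambda h,g)|$ is at most a constant times $\|g\|^2+\|h\|^2$. We can therefore choose $\chi$ so that (A.2) holds at $\lambda=\lambda(z)$, with $|e^{\chi(z)}|^2$ in place of $\tau(\lambda)$ and $\kappa/2$ in place of $\kappa$. Set
$$A(z)=e^{\chi(z)-\chi(1)},\qquad B(z)=\frac1{z\lambda(z)A(z)},\qquad\tau_0=e^{2\chi(1)}.$$
Then (A.3) holds.

Take $g=u$ and $h=zB(z)v$. Since $A(z)\lambda(z)h=v$, homogeneity gives
$$|e^{\chi(z)}|^2\,\Phi_{\mathcal H}(\lambda(z)h,g)=\tau_0\,\Phi_{\mathcal H}(v,A(z)u).$$
This proves (A.4), because $|zB(z)|$ has a positive minimum on the circle. ∎

**Lemma 5.** *With the filters of Lemma 4, there is a constant $C_1$ such that step 2 of Algorithm 1 satisfies, for every $N\ge1$,*
$$\|F-g_{N-1}-v_{N-1}\|\le C_1(\epsilon_F+\rho^N\|F\|).$$

*Proof.* Write $F=g^*+h^*+f$, with $g^*\in\mathcal G$, $h^*\in\mathcal H$ and $f\perp\mathcal G\oplus\mathcal H$. Then $\|f\|=\epsilon_F$ and $\|g^*\|,\|h^*\|\le\|F\|/s$.

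For the analysis, continue step 2 for all $j\ge N$ with exact projections as answers. Put
$$\xi_j=u_j-g^*,\quad x_j=g_j-g^*,\quad\eta_j=h^*-v_j,\quad y_j=h^*-h_j.$$
The two queries in sweep $j$ are $f+g^*+y_j$ and $f+h^*-x_j$. By (2),
$$\Phi_{\mathcal G}(\xi_j,y_j)\le\epsilon_F^2\tan^2\alpha,\qquad\Phi_{\mathcal H}(\eta_j,x_j)\le\epsilon_F^2\tan^2\beta\qquad(j<N).\tag{A.5}$$
For $j\ge N$ we have $\xi_j=P_{\mathcal G}y_j$ and $\eta_j=P_{\mathcal H}x_j$, so both forms are nonpositive.

Write $\hat x(z)=\sum_{j\ge0}x_jz^j$, and similarly for the other sequences. As formal power series,
$$\hat x=A\hat\xi+\frac{A-1}{1-z}\,g^*,\qquad\hat y=zB\hat\eta+\frac{1-zB}{1-z}\,h^*.\tag{A.6}$$
By (A.3), both fractions are holomorphic in $|z|<1/\rho_*$.

We check that all four series converge in this disc. The series $\hat\xi-P_{\mathcal G}\hat y$ and $\hat\eta-P_{\mathcal H}\hat x$ are polynomials. Substituting (A.6) shows that $(I-zAB\,P_{\mathcal G}P_{\mathcal H})\hat\xi$ is the Taylor series of a function holomorphic in the disc. On $\mathcal G$, the operator $P_{\mathcal G}P_{\mathcal H}$ is self-adjoint with spectrum in $[0,c^2]\subset\Lambda$. By (A.3), $I-zAB\,P_{\mathcal G}P_{\mathcal H}$ therefore has a holomorphic inverse on the disc. Hence $\hat\xi$ converges there, and so do $\hat x$, $\hat\eta$ and $\hat y$.

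On $|z|=R$, the terms of (A.6) containing $g^*$ and $h^*$ have norm at most a constant times $\|F\|$. Expanding the quadratic forms and using (A.4) with Young's inequality gives
$$\Phi_{\mathcal G}(\hat\xi,\hat y)+\tau_0\Phi_{\mathcal H}(\hat\eta,\hat x)\ge\frac{\kappa_0}2\big(\|\hat\xi\|^2+\|\hat\eta\|^2\big)-C_2\|F\|^2.$$
By Parseval's identity, the mean of the left side over the circle equals
$$\sum_{j\ge0}R^{2j}\big(\Phi_{\mathcal G}(\xi_j,y_j)+\tau_0\Phi_{\mathcal H}(\eta_j,x_j)\big).$$
The terms with $j\ge N$ are nonpositive. By (A.5) and $R>1$, the sum is at most $C_3R^{2N}\epsilon_F^2$.

It follows that the means of $\|\hat\xi\|^2$ and $\|\hat\eta\|^2$ are at most a constant times $\|F\|^2+R^{2N}\epsilon_F^2$. By (A.6), so is the mean of $\|\hat x\|^2$. Keeping one term in Parseval's identity yields
$$R^{2N-2}\big(\|x_{N-1}\|^2+\|\eta_{N-1}\|^2\big)\le C_4\big(\|F\|^2+R^{2N}\epsilon_F^2\big).$$
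The lemma follows from $F-g_{N-1}-v_{N-1}=f-x_{N-1}+\eta_{N-1}$. ∎

It remains to reduce the coefficient of $\epsilon_F$. From here on the spaces are real again.

**Lemma 6.** *For every $K'>K_*$ there is $\gamma\in[0,1)$ with the following property. If a residual $r_0=F-F_{\mathcal G}-F_{\mathcal H}$ satisfies $\|P_{\mathcal H}r_0\|\le\sin\beta\,\|r_0\|$, then the residual after $m$ plain sweeps satisfies*
$$\|r_m\|^2\le K'^2\epsilon_F^2+\gamma^m\|r_0\|^2.$$

*Proof.* For $v=g+h$ with $g\in\mathcal G$ and $h\in\mathcal H$, we have
$$\|g\|^2+\|h\|^2-2c\|g\|\|h\|\le\|v\|^2\le\|P_{\mathcal G}v\|\|g\|+\|P_{\mathcal H}v\|\|h\|.$$
The Cauchy–Schwarz inequality for the positive definite form on the left gives
$$s^2\|v\|^2\le\|P_{\mathcal G}v\|^2+\|P_{\mathcal H}v\|^2+2c\|P_{\mathcal G}v\|\|P_{\mathcal H}v\|.$$
For $t>0$, put $a=(1+ct)/s^2$ and $b=(1+c/t)/s^2$. Apply the last inequality to the component of a residual $r$ in $\mathcal G\oplus\mathcal H$. This gives
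$$\|r\|^2-\epsilon_F^2\le a\|P_{\mathcal G}r\|^2+b\|P_{\mathcal H}r\|^2.\tag{A.7}$$
Let $\zeta=1-a\sin^2\alpha-b\sin^2\beta$. By (A.1), its supremum over $t$ is $K_*^{-2}$. Fix $t$ so that $\zeta\ge K'^{-2}$.

Suppose that $\|P_{\mathcal H}r\|\le\sin\beta\,\|r\|$, and let $r_+$ be the residual after a call to $L_{\mathcal G}$. By (1) and (A.7),
$$\|r_+\|^2\le\frac{\|r\|^2-\|P_{\mathcal G}r\|^2}{\cos^2\alpha}\le\|r\|^2-\frac{\zeta\|r\|^2-\epsilon_F^2}{a\cos^2\alpha}.$$
Equivalently,
$$\|r_+\|^2-\frac{\epsilon_F^2}{\zeta}\le\Big(1-\frac{\zeta}{a\cos^2\alpha}\Big)\Big(\|r\|^2-\frac{\epsilon_F^2}{\zeta}\Big).$$
The first factor lies in $[0,1)$, since $a\ge1$ implies $0<\zeta\le a\cos^2\alpha$.

By (2), $\|P_{\mathcal G}r_+\|\le\sin\alpha\,\|r_+\|$. The symmetric estimate therefore applies to the next call, and so on. Take $\gamma$ to be the product of the two factors. ∎

**Proof of Theorem 2.** Take the filters of Lemma 4 and fix $K'\in(K_*,K)$. Choose $m\ge1$ with $K'+\gamma^{m/2}C_1\le K$. The residual $F-g_{N-1}-v_{N-1}$ comes from a call to $L_{\mathcal H}$, so it satisfies the hypothesis of Lemma 6. For $n>m$, Lemmas 5 and 6 give
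$$\|F-\widehat F\|\le K'\epsilon_F+\gamma^{m/2}C_1\big(\epsilon_F+\rho^{n-m}\|F\|\big)\le K\epsilon_F+C_1\rho^{n-m}\|F\|.$$
The choice $C=\max\{1,C_1\}\rho^{-m}$ also covers $n\le m$. ∎

### A.3. Proof of Theorem 3

(1) Write $F=g^*+h^*$, and put $x=F_{\mathcal G}-g^*$ and $y=h^*-F_{\mathcal H}$. The residual is $y-x$. Let $\sigma=s/p$, so that $\omega=2/(1+\sigma)$, and define
$$V_\pm(x,y)=\|x-y\|^2\pm\sigma\big(\|x\|^2-\|y\|^2\big).$$
Since $(1\pm s)\|x\|^2+(1\mp s)\|y\|^2\ge2c\|x\|\|y\|\ge2\langle x,y\rangle$, we have
$$s\,\big|\|x\|^2-\|y\|^2\big|\le\|x-y\|^2.$$
Both $V_+$ and $V_-$ therefore lie between $(1-1/p)\|x-y\|^2$ and $(1+1/p)\|x-y\|^2$.

Consider the update of $F_{\mathcal G}$. The learner returns $g^*+P_{\mathcal G}y+e$, where $\|e\|\le\tan\alpha\,\|y-P_{\mathcal G}y\|$. Put
$$v=(1-\sigma)x-P_{\mathcal G}y,\qquad d^2=\|y-P_{\mathcal G}y\|^2-\sigma^2\|y\|^2.$$
The angle condition gives $d^2\ge(1-p^{-2})\|y-P_{\mathcal G}y\|^2$. Hence, with $d\ge0$,
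$$\|e\|\le t_\alpha d,\qquad t_\alpha=\frac{p\tan\alpha}{\sqrt{p^2-1}}.$$

The new error $x_+$ satisfies $(1+\sigma)x_+-P_{\mathcal G}y=2e-v$. Completing squares gives
$$(1-\sigma)V_-(x,y)=\|v\|^2+d^2,\qquad(1+\sigma)V_+(x_+,y)=\|2e-v\|^2+d^2.$$
For $t\ge0$, the matrix $\begin{pmatrix}1&2t\\0&1\end{pmatrix}$ has norm $t+\sqrt{1+t^2}=e^{\operatorname{arsinh}t}$. Thus
$$V_+(x_+,y)\le\frac{1-\sigma}{1+\sigma}\,e^{2\operatorname{arsinh}t_\alpha}\,V_-(x,y).$$
The update of $F_{\mathcal H}$ satisfies the same estimate, with $t_\beta$ in place of $t_\alpha$ and with $V_+$ and $V_-$ exchanged. One sweep therefore multiplies $\sqrt{V_-}$ by at most
$$\frac{p-s}{p+s}\,e^S,\qquad S=\operatorname{arsinh}t_\alpha+\operatorname{arsinh}t_\beta.$$

It remains to evaluate $S$. The definition of $p$ gives $t_\alpha/\sqrt{1+t_\alpha^2}=p\sin\alpha/\cos\beta$, and similarly for $t_\beta$. Hence
$$\tanh S=\frac{p(\sin\alpha\cos\alpha+\sin\beta\cos\beta)}{\cos\alpha\cos\beta+p^2\sin\alpha\sin\beta}.$$
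Write $c_\pm=\cos(\alpha\pm\beta)$, so that $p^2=1+c_-c_+$. The numerator is $p\,c_-\sin(\alpha+\beta)$. The denominator is
$$\tfrac12\big[c_-+c_++(1+c_-c_+)(c_--c_+)\big]=\tfrac12c_-\big(p^2+\sin^2(\alpha+\beta)\big).$$
It follows that $e^S=(p+\sin(\alpha+\beta))/(p-\sin(\alpha+\beta))$. The factor per sweep is thus $\rho_1$, and the comparison of $V_-$ with $\|x-y\|^2$ proves (1).

(2) Let $\theta\le\pi/4$. Since $p\le\sqrt2$,
$$\log\frac1{\rho_1}=\int_{\alpha+\beta}^{\theta}\frac{2p\cos\phi}{p^2-\sin^2\phi}\,d\phi\ge\int_{\alpha+\beta}^{\theta}\frac{2\sqrt2\cos\phi}{1+\cos^2\phi}\,d\phi\ge\frac43\Delta.$$
Also $p^2\ge1+c^2\ge3/2$, so $\sqrt{(p+1)/(p-1)}<4$. This proves the upper bound on $E_n$. Together with Theorem 1, it gives $\log(1/\rho_*)\ge\frac43\Delta$.

For the other direction, assume by symmetry that $\beta\le\alpha$. Put
$$z_0=c(c+s\tan\beta),\qquad d_0=s\tan\alpha\,(c+s\tan\beta).$$
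Then $z_0+d_0=\lambda_0$. We have $d_0<z_0$ because $\alpha<\theta\le\pi/4$, and $z_0\le c$ because $\beta<\theta/2$.

The set $\Lambda$ contains
$$\Lambda'=[0,z_0]\cup\{\lambda:|\lambda-z_0|\le d_0\}.$$
To see this, take $\nu=\cos\phi+\tan\beta\sin\phi$ in (5). Setting $\mu=\cos\phi$ and varying $\phi$ covers the segment. Setting $\phi=\theta$ and varying $\mu$ gives the disc.

The Joukowski map $J(\lambda)=\lambda-z_0+d_0^2/(\lambda-z_0)$ sends the complement of $\Lambda'$ conformally onto the complement of $[J(0),2d_0]$. This interval has length $\lambda_0^2/z_0$, and
$$J(1)-2d_0=\frac{(1-\lambda_0)^2}{1-z_0}.$$
For an interval of length $\ell$, the Green function at a real point at distance $t$ beyond an endpoint is $2\operatorname{arsinh}\sqrt{t/\ell}$. Green functions increase with the domain, so
$$\log\frac1{\rho_*}\le2\operatorname{arsinh}\left(\frac{1-\lambda_0}{\lambda_0}\sqrt{\frac{z_0}{1-z_0}}\right).\tag{A.8}$$

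By (7), $(1-\lambda_0)/\lambda_0\le s\Delta/c^2$. Using $z_0\le c$ and $c\ge1/\sqrt2$, we obtain
$$\log\frac1{\rho_*}\le2\Delta\sqrt{\frac{1+c}{c^3}}\le\frac92\Delta.$$
Finally, $\cos\beta\ge\cos(\pi/8)>0.9$, so Theorem 1 gives the lower bound on $E_n$. ∎
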